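# Approximating nonextensive random matrix ensembles with smooth few-body constraints: four bodies suffice, three do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $q>1$, maximizing the entropy $S_q$ gives a heavy-tailed ensemble of real symmetric matrices whose confining potential couples all $N$ eigenvalues. We ask how well the Boltzmann-Gibbs-Shannon entropy can reproduce it when the constraint couples only $k$ eigenvalues at a time. The constraints considered are of mean-field type, with kernels that are smooth uniformly in $N$, and a hard wall is allowed. The answer, for $N\to\infty$ at a fixed tail exponent, has three parts. If $k\le2$, the total variation distance to the nonextensive ensemble always tends to one. If $k=3$, it can be made smaller than one, but not smaller than a positive constant. If $k=4$, it can be made as small as desired. The proofs rest on a sum rule obtained by writing the level density as a signed superposition of semicircles.

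## I. Introduction

Invariant random matrix ensembles can be derived by maximizing the Boltzmann-Gibbs-Shannon (BGS) entropy at a prescribed average of $\operatorname{tr}V(\mathbf H)$ [1]. The eigenvalues then form a logarithmic gas in a one-body well. Toscano, Vallejos and Tsallis [2], and independently Bertuola, Bohigas and Pato [3], kept a quadratic constraint and used the nonextensive entropy $S_q$ instead. For $q>1$ the resulting $q$-Orthogonal Ensemble (qOE) is a Gaussian Orthogonal Ensemble (GOE) with a random scale. It has power-law tails and is not ergodic. The same mechanism underlies the superstatistical and disordered ensembles [4,5].

Two observations are made in the conclusions of Ref. [2]. The confinement in qOE is a many-body one, and the standard entropy yields the same ensemble if one accepts a complicated constraint. The aim of this paper is to find out how complicated that constraint must be.

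We measure complexity by the number $k$ of eigenvalues that the constraint couples at a time. We work with smooth mean-field constraints, that is, with multi-trace matrix models. In this class we prove that qOE can be approximated to any given accuracy in total variation if and only if $k\ge4$.

The reason is geometric. The energy of an approximating gas must be minimal along a whole curve of semicircles, and must have the right curvature across that curve. A smooth pair interaction cannot meet the first requirement. A three-body interaction can, but the second requirement then forces its energy to be lower somewhere else. A four-body interaction leaves enough freedom for both.

Logarithmic gases with $k$-body mean-field interactions were analyzed by Borot, Guionnet and Kozlowski [6] under the assumption of a unique equilibrium measure. Götze and Venker [7] proved local universality for a class of pair interactions. Here a continuum of equilibrium measures is needed. Ranking distributions by the interaction order of their maximum entropy approximations is an established idea [8], and Ay and Knauf [9] solved a lowest-order problem for certain distributions on finite sets. We know of no earlier result of this kind for qOE.

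Section II defines the ensembles and states the result. Section III introduces coordinates adapted to the curve of semicircles. The lower bounds are proved in Sect. IV and the approximating ensembles are built in Sect. V, with one estimate left to the appendix. Section VI contains final comments.

## II. The few-body ensembles

Let $\mathbf H$ be real symmetric of size $N$, with eigenvalues $\lambda_i$, and put $d_N=N(N+1)/2$. Fix the tail exponent $\mu>0$. With $q=1+2/(d_N+\mu)$ and the energy unit set to one, qOE is [2]
$$P_N(\mathbf H)\propto\Big(1+\frac{d_N}{\mu}\operatorname{tr}\mathbf H^2\Big)^{-(d_N+\mu)/2}.\tag{1}$$
We use the scaled levels $x_i=\sqrt N\lambda_i$ and their density $L_N=N^{-1}\sum_i\delta_{x_i}$. For a measure $\nu$ we write $m=m(\nu)=\int x^2d\nu$, so that $m(L_N)=\operatorname{tr}\mathbf H^2$.

Given $m=u$, a qOE matrix is uniform on a sphere. This is the fixed trace ensemble $\mathrm{FTE}_u$. The density $\mathcal P_N(u)$ of $m$ converges, locally uniformly and in $L^1$, to
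$$\mathcal P(u)\propto u^{-1-\mu/2}e^{-\mu/2u}.$$

A *$k$-body ensemble* is a sequence of probability densities
$$Q_N(\mathbf H)\propto e^{-d_NF_N(L_N)}\,\mathbf 1_{\max|x_i|\le A},\qquad F_N(\nu)=\int W_N\,d\nu^{\otimes k}.\tag{2}$$
The wall $A\in(0,\infty]$ is fixed. The kernels $W_N$ and their derivatives up to order five must be bounded on compact sets, uniformly in $N$. They are otherwise arbitrary. The density $Q_N$ maximizes the BGS entropy inside the wall at a given average of $F_N(L_N)$. A $k$-body ensemble is also a $(k+1)$-body one.

Put $\Delta_N=\frac12\int|P_N-Q_N|\,d\mathbf H$.

**Theorem.** *Fix $\mu>0$.*

*(i) For every two-body ensemble, $\Delta_N\to1$.*

*(ii) There is $c(\mu)>0$ such that every three-body ensemble has $\liminf\Delta_N\ge c(\mu)$. Some three-body ensemble has $\lim\Delta_N<1$.*

*(iii) For every $\epsilon>0$, some four-body ensemble has $\lim\Delta_N<\epsilon$.*

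Let $\mathcal M_A$ be the set of probability measures on $[-A,A]$, and $\sigma_u$ the semicircle law of variance $u$. Define
$$\Sigma(\nu,\nu')=\iint\ln|x-y|\,d\nu\,d\nu',\qquad\Sigma(\nu)=\Sigma(\nu,\nu),$$
$$F_0(u)=\Sigma(\sigma_u)=\tfrac12\ln u-\tfrac14,\qquad E_0(\nu)=F_0(m)-\Sigma(\nu).$$
We use three groups of known facts, in which $T_n$ and $U_n$ are the Chebyshev polynomials.

**(A)** [10] One has $E_0\ge0$, with equality only for semicircles. Also,
$$\int\ln|x-y|\,d\sigma_u(y)\le\frac{x^2}{4u}+\frac12\ln u-\frac12,\tag{3}$$
with equality exactly when $|x|\le2\sqrt u$. A compactly supported signed measure $\tau$ of zero mass and finite energy has $\Sigma(\tau)\le0$. If it is supported in $[-2,2]$, then
$$-\Sigma(\tau)=\sum_{n\ge1}\frac2n\Big(\int T_n(x/2)\,d\tau\Big)^2.\tag{4}$$

**(B)** [11] Suppose that $A<\infty$ and $W_N\to W$ uniformly, and let $F(\nu)=\int W\,d\nu^{\otimes k}$. Under $Q_N$, the measure $L_N$ concentrates on the set of minimizers of $E=F-\Sigma$ in $\mathcal M_A$. This follows from the large deviation principle and Varadhan's lemma.

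**(C)** [12,13] Normalize the GOE so that $L_N\to\sigma_1$. Then $\max|x_i|\to2$ in probability. Let $f$ be a polynomial or have bounded derivatives of all orders, with $f=\sum a_nT_n(x/2)$ on $[-2,2]$. Then $N\int f\,d(L_N-\sigma_1)$ converges in law, together with its mean, to a Gaussian of mean $\frac12\sum_{n\ge1}a_{2n}$ and variance $\frac12\sum na_n^2$.

Below, $K$ denotes a constant that may change from line to line. In the constructions, "smooth" means $C^p$ with $p$ as large as required.

## III. The large $N$ limit

### A. Superpositions of semicircles

Let $A<\infty$. For $\varphi\in C^2[0,\infty)$ define
$$\varphi^\sharp(x)=\int_0^1\big(2v^2\varphi''+5v\varphi'+\varphi\big)\Big|_{v=t(1-t)x^2}\,dt.$$
This is a form of Abel's inversion formula. It sends $v^n$ to $x^{2n}/\mathrm{Cat}_n$, where $\mathrm{Cat}_n$ is the Catalan number. Hence $\int\varphi^\sharp d\sigma_v=\varphi(v)$.

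To $\nu\in\mathcal M_A$ we attach the distribution $\theta(\varphi)=\int\varphi^\sharp d\nu$. If $\nu=\sum\theta_i\sigma_{u_i}$, then $\theta=\sum\theta_i\delta_{u_i}$. A polynomial of degree $k$ in $\theta$ with smooth kernels equals $\int W\,d\nu^{\otimes k}$ for a smooth $W$.

Applying $\sharp$ to Taylor's formula gives
$$\varphi^\sharp(x)=\varphi(0)+x^2\varphi'(0)+\int_0^\infty\varphi''(w)z_w(x)\,dw,$$
$$z_w(x)=\frac{|x|(x^2-3w)}{\sqrt{x^2-4w}}\,\mathbf 1_{x^2>4w}\ \ge0.\tag{5}$$
For $w>0$ set
$$X(w)=\int z_w\,d\nu-(m-w)_+,\qquad Y(w)=X(w)+(w-m)_+,$$
and let both functions vanish for $w\le0$. Then $X\in L^1$ and
$$\theta=Y''=\delta_m+X'',\qquad X\ge0\ \text{ on }[m,\infty).\tag{6}$$
If $\nu$ is supported in $[-b,b]$, then $X$ vanishes beyond $\max(m,b^2/4)$. Thus $m$ is a coordinate along the curve of semicircles and $X$ is a coordinate across it.

The energy obeys the following sum rule, similar in form to those for Jacobi matrices [14].

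**Lemma 1.** *For $\nu\in\mathcal M_A$ with $m>0$,*
$$E_0(\nu)\ge\int_0^\infty\big[Y^2-(w-m)_+^2\big]\frac{dw}{2w^3}=\int_0^\infty\big[X^2+2(w-m)_+X\big]\frac{dw}{2w^3}.\tag{7}$$
*Equality holds for finite signed combinations of semicircles with unit mass and $m>0$.*

*Proof.* Take $\Lambda$ large. For $a\le u$, Eq. (3) gives $\Sigma(\sigma_a,\sigma_u)=a/4u+\frac12\ln u-\frac12$. A direct integration then shows that, for all $a,u\le\Lambda$,
$$\Sigma(\sigma_a,\sigma_u)=p(a,u)-\int_0^\Lambda(w-a)_+(w-u)_+\frac{dw}{2w^3},$$
where $p=\frac12\ln\Lambda-1+(a+u)/2\Lambda-au/4\Lambda^2$. Since $p$ is affine in each variable, the equality statement follows.

Call the right side $\varphi_u(a)$. Both $\varphi_u^\sharp$ and the logarithmic potential of $\sigma_u$ are even and continuous, and they have the same integral against each $\sigma_a$. They coincide, by uniqueness in Abel's equation. Therefore
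$$\Sigma(\nu,\sigma_u)=p(m,u)-\int_0^\Lambda Y(w)(w-u)_+\frac{dw}{2w^3}.$$

We may assume that $\nu$ has finite energy. Let $g$ be continuous and piecewise linear, with compact support in $(0,\Lambda)$. Let $\nu'$ be the combination of semicircles with weights $\delta_m+g''$. The inequality $\Sigma(\nu-\nu')\le0$ reads
$$E_0(\nu)\ge\int\big[2gX-g^2+2(w-m)_+X\big]\frac{dw}{2w^3}.$$
Now take the supremum over $g$. ∎

### B. Fluctuations

In these coordinates the fixed trace fluctuations are a white noise, as the tridiagonal model suggests [15]. We fix a Sobolev norm $\|\cdot\|$ of sufficiently negative order on the circle $\mathbb R/4A\mathbb Z$.

**Lemma 2.** *Let $u$ range over a compact subset of $(0,A^2/4)$. Under $\mathrm{FTE}_u$, $\max|x_i|\to2\sqrt u$ in probability, and for some $c>0$*
$$\big\langle\exp\big(cN^2\|L_N-\sigma_u\|^2\big)\big\rangle\le K.\tag{8}$$
*The field $N(L_N-\sigma_u)$ converges in law in this norm. The limit of $NX$ is $\bar X_u+\mathcal W$, where $\mathcal W$ is white noise of intensity $2w^3dw$ on $(0,u)$. The mean $\bar X_u$ is a distribution of finite order, obtained from $\bar X_1$ by dilation.*

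*Proof.* By scaling it is enough to study $u=1$. A GOE matrix divided by $\sqrt m$ has law $\mathrm{FTE}_1$, and $m=1+O(1/N)$ in $L^2$. This gives the first claim. With (C), it also gives Gaussian limits for smooth linear statistics.

By the uniform boundedness principle, the means in (C) are bounded by $K\|f\|_{C^p}$ for some $p$. The standard deviations, and the changes caused by the normalization, are bounded by $K\|f'\|_\infty$. Summing over Fourier modes proves tightness and $\langle\|L_N-\sigma_1\|\rangle\le K/N$. The function $\|L_N-\sigma_1\|$ is $K$-Lipschitz in $\mathbf H$, so concentration on the sphere [13] yields (8).

By (C), the limiting GOE covariance of $N\theta(v^n)$ and $N\theta(v^l)$ is $2nl(n+1)(l+1)/(n+l)$. Normalizing subtracts $4nl$ and leaves
$$\frac{2n(n-1)l(l-1)}{n+l}=\int_0^1(w^n)''(w^l)''\,2w^3dw.$$
This identifies $\mathcal W$. ∎

## IV. Lower bounds

If the wall in (2) is infinite, we condition $Q_N$ on $\max|x_i|\le A$ with $A$ large. The overlap $1-\Delta_N$ decreases by at most $P_N(\max|x_i|>A)$, whose limit is arbitrarily small. We may thus assume $A<\infty$.

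Along a subsequence, $W_N\to W$ in $C^4$. Add a constant so that $\min E=0$, and let
$$\mathcal U=\{0<u<A^2/4:\ E(\sigma_u)=0\}.$$
Under $P_N$, the measure $L_N$ tends in law to $\sigma_u$ with $u\sim\mathcal P$. Hence (B) implies, along the subsequence,
$$\limsup\,(1-\Delta_N)\le\mathcal P(\mathcal U).\tag{9}$$

### A. Ensembles with $k=2$

Let $a<u$ belong to $\mathcal U$, and put $\tau=\sigma_a-\sigma_u$. The measure $\sigma_u+t\tau$ is positive for $-t_0\le t\le1$, with some $t_0>0$. Its energy is a quadratic polynomial in $t$ that is minimal at the interior point $0$ and also at $1$. It is therefore constant, and
$$\iint W\,d\tau\,d\tau=\Sigma(\tau)=\frac12\Big(\ln\frac au+1-\frac au\Big).$$

Write $u=c+h$ and $a=c-h$. The left side is even in $h$, so it equals $\alpha(c)h^2+O(h^4)$ with $\alpha$ differentiable. The right side is $-h^2/c^2+2h^3/3c^3+O(h^4)$. Thus $\gamma(c)=\alpha(c)+c^{-2}$ satisfies $\gamma(c)=2h/3c^3+O(h^2)$ for every such pair.

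Suppose that points of $\mathcal U$ accumulate at $u_*\in\mathcal U$ from both sides. Pairing them with $u_*$ gives $\gamma(u_*)=0$. It also gives $\gamma'(u_*)=2/3u_*^3$ from the right and $\gamma'(u_*)=-2/3u_*^3$ from the left, which is impossible.

Every point of $\mathcal U$ is therefore isolated on one side, and $\mathcal U$ is countable. By (9), part (i) follows.

### B. Ensembles with $k=3$

We show first that a good approximation must have almost the same curvature as $E_0$. Suppose that $\Delta_N\le\epsilon$ along the subsequence. Put $D=F-F_0(m)=E-E_0$, and let $D_u^{(2)}$ be the quadratic term of its Taylor expansion at $\sigma_u$.

For $u\in\mathcal U$, the semicircle $\sigma_u$ minimizes both $E$ and $E_0$. So $D(\sigma_u)=0$, and the first variation of $D$ is constant on the support of $\sigma_u$.

**Lemma 3.** *If $\epsilon$ is small, there is $\mathcal U'\subset\mathcal U$ with $\mathcal P(\mathcal U')\ge1-K\epsilon^{1/4}$ such that*
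$$|D_u^{(2)}(\tau)|\le4\sqrt\epsilon\,|\Sigma(\tau)|\tag{10}$$
*for $u\in\mathcal U'$ and all $\tau$ of zero mass and finite energy on the support of $\sigma_u$. Neither $K$ nor the threshold for $\epsilon$ depends on the ensemble.*

*Proof.* The event $\mathcal B_N=\{|\ln(Q_N/P_N)|>\sqrt\epsilon\}$ has $P_N$-probability at most $K\sqrt\epsilon$. Let $\mathcal U'$ consist of the non-isolated points of $\mathcal U$ with $\liminf\mathrm{FTE}_u(\mathcal B_N)<\epsilon^{1/4}$. Fatou's lemma and Markov's inequality give the bound on $\mathcal P(\mathcal U')$. Fix $u\in\mathcal U'$ and a subsequence realizing this lower limit.

We use a change of variables in the manner of Ref. [12]. Take a finite sum
$$\psi(x)=\sum_{n\ge1,\ n\ne2}c_nU_{n-1}(x/2),\qquad\tfrac12\sum nc_n^2=1,$$
cut off smoothly outside $[-3,3]$. Let $x$ be a GOE spectrum, with joint density $g$, and put $x_i^\pm=x_i\pm\psi(x_i)/N$. The ratio
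$$r_\pm=\frac{g(x^\pm)}{g(x)}\prod_i\Big(1\pm\frac{\psi'(x_i)}N\Big)$$
satisfies, by Taylor's formula,
$$\ln r_\pm=\mp N\int\sum c_nT_n(x/2)\,d(L_N-\sigma_1)\pm\frac12\sum c_{2n}-\frac12+o(1)$$
in probability. Here we used the orthonormality of the $U_j(x/2)$ under $\sigma_1$ and the identity
$$\frac{U_{n-1}(x/2)-U_{n-1}(y/2)}{x-y}=\sum_{j+l=n-2}U_j(x/2)U_l(y/2).$$
By (C), $\ln r_\pm$ tends to a Gaussian of mean $-1/2$ and variance $1$, whatever $\psi$ is.

For every event $\mathcal C$,
$$\Pr(x^\pm\in\mathcal C)\le\Pr(r_\pm<\epsilon^{1/8})+\epsilon^{-1/8}\Pr(x\in\mathcal C).$$
Rescale each of $x^-,x,x^+$ to $m=u$. For small $\epsilon$ and large $N$, all three avoid $\mathcal B_N$ with probability at least $1/2$. Since $P_N$ is constant on the sphere $m=u$, the second difference of $d_NF_N$ over these three spectra is then at most $4\sqrt\epsilon$ in modulus.

The kernels converge in $C^4$, so this second difference tends in probability to $\frac12\partial_s^2D(\nu_s)|_{s=0}$. Here $\nu_s$ is the image of $\sigma_1$ under $x+s\psi(x)$, rescaled to $m=u$. The first variation of $D$ does not contribute, being constant on the support. The limit is thus $D_u^{(2)}(\dot\nu_0)$.

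Up to dilation, $\dot\nu_0=\sum nc_n\tau_n$ with $\tau_n=T_n(x/2)\,dx/(\pi\sqrt{4-x^2})$. Equation (4) gives $\Sigma(\dot\nu_0)=-1$. This proves (10) on the span of the $\tau_n$ with $n\ne0,2$.

The remaining direction $\tau_2$ is proportional to $\partial_u\sigma_u$. Fix $x,y$ in the interior of the support. The first variation of $D$ at $\sigma_{u'}$ takes equal values at $x$ and $y$ for all $u'\in\mathcal U$ near $u$. Differentiating in $u'$ shows that $\partial_u\sigma_u$ is a null vector of $D_u^{(2)}$ on the space considered.

By (4), the $\tau_n$ with $n\ge1$ are orthogonal and complete in the energy norm. The form $D_u^{(2)}$ is continuous in that norm because its kernel is $C^4$. Hence (10) holds in general. ∎

These conditions single out the cubic functional
$$E_3(\nu)=\int_0^\infty Y^2(1-Y')\frac{dw}{2w^3}.$$
To see this, take $u_1<\dots<u_n$ in $\mathcal U'$, and let $\tau$ be a combination of the $\sigma_{u_j}-\sigma_{u_i}$ with $j<i$. For $\nu=\sigma_{u_i}+\tau$ we have $Y'=1$ beyond $u_i$, while $Y$ is linear in $\tau$ below $u_i$. By Lemma 1, both $E_3(\nu)$ and $E_0(\nu)$ equal $\int_0^{u_i}Y^2dw/2w^3$ up to third-order terms. By Lemma 3, the Taylor coefficients of $E$ and $E_3$ in these directions then agree through second order, up to $O(\sqrt\epsilon)$.

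A cubic polynomial on the weights with $\sum\theta_i=1$ can be written as $\sum t_{ijl}\theta_i\theta_j\theta_l$, with $t$ symmetric. The Taylor coefficients at the $i$th vertex determine $t_{ijl}$ for all $j,l\le i$. Together they determine the polynomial, so
$$E\Big(\sum\theta_i\sigma_{u_i}\Big)=E_3\Big(\sum\theta_i\sigma_{u_i}\Big)+O(\sqrt\epsilon).\tag{11}$$
The implied constant depends only on the nodes and weights, and is locally bounded in them.

**Lemma 4.** *Some finite signed combination $\nu_*=\sum\theta_i\sigma_{u_i}$ is a probability measure with $E_3(\nu_*)<0$. Both properties survive small changes of the nodes.*

*Proof.* Let $p$ be a smooth even probability density supported in $0.9\le|x|\le1.1$. By (5), its function $Y_p$ is smooth on $[0,\infty)$. Since $z_w(x)=x^2-w+O(w^3)$, we have $Y_p=O(w^3)$ near zero, uniformly in $p$.

For $\nu=(p+\sigma_1)/2$, put $y=Y/w$. Integration by parts gives
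$$E_3(\nu)=\int_0^1(y^2-y^3)\frac{dw}{2w}-\frac{y(1)^3}6.\tag{12}$$
Let $p$ concentrate at $\pm1$. Then $y$ stays bounded below, while $y(1)$ and the contribution of $w<0.1$ stay bounded. For $w<1/4$, the integral $\int z_w\,p\,dx$ tends to $(1-3w)/\sqrt{1-4w}$, which is not in $L^3$. By Fatou's lemma, (12) tends to $-\infty$. Fix a $p$ for which it is negative.

Comparing moments shows that $p=\int_0^{1/3}\sigma_vY_p''(v)\,dv$. Divide $[0,1/3]$ into small cells and move the weight of each cell to its right endpoint. As the mesh shrinks, the resulting densities converge uniformly to $p$. Their functions $Y$ converge uniformly to $Y_p$ and remain $O(w^3)$ near zero. So (12) is still negative for a fine mesh.

Finally, the density of $\sigma_1$ is bounded below on $[-3/2,3/2]$, whose interior contains all the other supports. Hence the combination is positive, also after a small change of the nodes. ∎

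If $\epsilon$ is small enough, depending only on $\mu$, the set $\mathcal U'$ meets a prescribed neighborhood of each node of $\nu_*$. Move the nodes into $\mathcal U'$. Then (11) gives $E(\nu_*)<0$, which contradicts $\min E=0$. This proves the lower bound in (ii).

## V. Approximating ensembles

### A. From energies to ensembles

Fix $J=[u_0,u_1]\subset(0,\infty)$ and a finite $A>2\sqrt{u_1}$. Let $F$ be a polynomial in $\theta$ of degree $k\ge3$ with smooth kernels, and put $D=F-F_0(m)$. We impose two conditions.

**(a)** For some $c>0$, $D+E_0\ge cE_0$ on $\mathcal M_A$. Moreover, $D(\sigma_u)=0$ exactly when $u\in J$.

**(b)** There is $\delta>0$ with the following property. If $\operatorname{dist}(m,J)\le\delta$ and $X$ vanishes beyond $m+\delta$, then $D\ge-K\|\nu-\sigma_m\|^3$. If in addition $m\in J$, then
$$D=h_m(X,X)+O(\|\nu-\sigma_m\|^3).$$
Here $h_u$ is a quadratic form, nonnegative on $L^2(0,u)$, whose kernel $h_u(w,w')$ is smooth in all three variables.

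Let $\Gamma_u=h_u(\mathcal W,\mathcal W)-\langle h_u(\mathcal W,\mathcal W)\rangle$, with $\mathcal W$ as in Lemma 2.

**Lemma 5.** *Under (a) and (b) there is a $k$-body ensemble with*
$$\lim\Delta_N=\tfrac12\Big\langle\big|1-\mathcal Z^{-1}\mathbf 1_J(u)e^{-\Gamma_u/2}\big|\Big\rangle<1,\tag{13}$$
*where $u\sim\mathcal P$ and $\mathcal Z=\langle\mathbf 1_Je^{-\Gamma_u/2}\rangle$.*

*Proof.* We first correct $F$ at lower order. For smooth $f$, the cubic form with kernel
$$(v_3-v_1)(v_3-v_2)f(v_1,v_3)\tag{14}$$
vanishes at $\theta=\delta_u$, and its first variation there is $(a-u)^2f(u,a)$. By (6), it can produce any smooth term linear in $X$. Choose such a form $F^{(1)}$ with linear term $-2h_m(\bar X_m,X)$ for $m\in J$, and set
$$F_N=F+N^{-1}F^{(1)}+d_N^{-1}\theta(\varphi_0).$$

By Lemma 2 and (b), under $\mathrm{FTE}_u$ with $u\in J$, the variable $d_N(F_N-F_0)$ tends in law to
$$\tfrac12h_u(\mathcal W,\mathcal W)-\tfrac12h_u(\bar X_u,\bar X_u)+\varphi_0(u).$$
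Choose the smooth function $\varphi_0$ so that this equals $\Gamma_u/2-\ln[u\mathcal P(u)]$.

In polar coordinates, $d\mathbf H\propto e^{d_NF_0(u)}(du/u)\,d\mathrm{FTE}_u$. Hence $Q_N/P_N$ is proportional, inside the wall, to
$$\omega_N=\frac{e^{-d_N(F_N-F_0)}}{m\,\mathcal P_N(m)}.$$
On $\{m\in J\}$ this tends in law to $e^{-\Gamma_u/2}$. It remains to show that no mass escapes.

For small $\delta'>0$, let $\Omega$ be the event
$$\operatorname{dist}(m,J)\le\delta',\qquad\|L_N-\sigma_m\|\le\delta',\qquad\max|x_i|\le2\sqrt m+\delta'.$$
We claim that $Q_N(\Omega)\to1$. By (a), the minimizers of $E$ are the $\sigma_u$ with $u\in J$. Fact (B) then gives the first two conditions.

For the third, condition on all levels but one, and let $L'$ be their empirical measure. The last level has density proportional to $\exp\{-\frac{N-1}2U_{L'}(x)+O(1)\}$, where $U_\nu$ is the first variation of $E$ at $\nu$. By (a) and (3), $U_{\sigma_u}$ is constant on the support of $\sigma_u$. It exceeds that constant by some $3c'>0$ at distance $\delta'/2$ or more from the support, uniformly in $u\in J$.

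The function $U_\nu(x)$ is jointly lower semicontinuous, and $\int U_\nu\,d\sigma_u$ is continuous in $\nu$. Bound the normalization below by Jensen's inequality with respect to $\sigma_u$. For $L'$ close enough to $\sigma_u$, the conditional probability of such an outlier is then at most $Ke^{-c'N}$. A union bound proves the claim.

On $\Omega$, condition (b) gives
$$\omega_N\le K\exp\big(KN\|L_N-\sigma_m\|+K\delta'N^2\|L_N-\sigma_m\|^2\big).$$
By (8), $\omega_N\mathbf 1_\Omega$ is bounded in $L^2(P_N)$, uniformly for small $\delta'$. It is therefore uniformly integrable, and the part with $m\notin J$ has integral $O(\sqrt{\delta'})$. Letting $N\to\infty$ and then $\delta'\to0$ proves (13). ∎

Write $\Gamma_u=\sum\gamma_i(g_i^2-1)$ with independent standard Gaussians $g_i$. Then $\gamma_i\ge0$ and $\sum\gamma_i^2\le4u_1^6\|h_u\|_2^2$, where the norm is that of $L^2((0,u)^2)$. Since $\langle e^{-\Gamma_u}\rangle\le e^{\sum\gamma_i^2}$ and $\langle e^{-\Gamma_u/2}\rangle\ge1$,
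$$\big\langle(e^{-\Gamma_u/2}-1)^2\big\rangle\le\exp\big(4u_1^6\|h_u\|_2^2\big)-1.\tag{15}$$

### B. Ensembles with $k=3$

Choose a smooth positive function $\zeta$ on $[0,\infty)$ such that $\zeta(v)=v$ exactly on $J$. Put $\varphi_s=1/(s+\zeta)$ and $a_s=\theta(\varphi_s)$. In the identity
$$\ln m=\int_0^\infty\Big[\frac1{1+s}-\frac1{m+s}\Big]ds,$$
replace $1/(m+s)$ by one step of Newton's iteration started at $a_s$. This gives the smooth cubic
$$F_c=-\frac14+\frac12\int_0^\infty\Big[\frac1{1+s}-2a_s+(m+s)a_s^2\Big]ds.$$
It satisfies
$$D_c=F_c-F_0(m)=\frac12\int_0^\infty\frac{[1-(m+s)a_s]^2}{m+s}\,ds\ \ge0.$$
At $\sigma_u$ this vanishes exactly when $u\in J$. For $m\in J$, Eq. (6) turns it into
$$h_m^c(X,X)=\frac12\int_0^\infty(m+s)\Big(\int\varphi_s''X\,dw\Big)^2ds.$$
Conditions (a) and (b) hold, and Lemma 5 completes the proof of (ii).

### C. Ensembles with $k=4$

We now make $h_u$ small. The idea is to confine the error in the curvature to a window of width $\eta$ around $w=u$, where it stays bounded in $L^2$, and then to average over many values of $\eta$.

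**Lemma 6.** *For each $\epsilon'>0$ there is $\Psi\in L^2(\mathbb R^2)$ with the following property. For every small $\eta>0$ there are a smooth weight $\rho_\eta$, compactly supported in $(0,\infty)$, and a functional $V_\eta$ such that:*

1. *$0\le\rho_\eta\le1/2w^3$, with $\rho_\eta=1/2w^3$ on $[u_0/2,A^2]$.*
2. *$V_\eta-\int Y^2\rho_\eta$ is a quartic polynomial in $\theta$ with smooth kernels.*
3. *$V_\eta\ge-\epsilon'\int[X^2+2(w-m)_+X]\,dw$ for $\nu\in\mathcal M_A$ of finite energy.*
4. *Let $I_\eta=\int[X^2+2(w-m)_+X]\rho_\eta$. If $X$ vanishes beyond $m+\eta$, then $V_\eta-I_\eta$ is the sum of a quadratic term $h_m^\eta(X,X)\ge0$ and terms of degree three and four in $X''$. For $w,w'\le m$,*
$$|h_m^\eta(w,w')|\le\frac1\eta\Psi\Big(\frac{w-m}\eta,\frac{w'-m}\eta\Big).$$

The proof is in the appendix.

Put $R_\eta(m)=\int(w-m)_+^2\rho_\eta$. Then $(F_0+R_\eta)'''=m^{-3}-2\rho_\eta(m)$ is nonnegative and vanishes on $[u_0/2,A^2]$. So $F_0+R_\eta$ coincides there with a quadratic polynomial $p_\eta$. By Taylor's formula, $p_\eta\ge F_0+R_\eta$ on all of $(0,A^2]$.

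Given $0<t<1$, take $\epsilon'=t/4A^6$ and define the quartic
$$F=tF_c+\frac{1-t}M\sum_{i=1}^M\Big[p_{\eta_i}(m)+V_{\eta_i}-\int Y^2\rho_{\eta_i}\Big].$$
Then
$$D=tD_c+\frac{1-t}M\sum_{i=1}^M\big[V_{\eta_i}-I_{\eta_i}+(p_{\eta_i}-F_0-R_{\eta_i})(m)\big].$$

Lemma 1 gives $I_\eta\le E_0$. Since $X$ is supported in $[0,A^2]$, it also gives $V_\eta\ge-tE_0/2$. Hence $D+E_0\ge tD_c+tE_0/2$. We also have $D(\sigma_u)=0$ on $J$, so (a) holds. Property 4 gives (b), with
$$h_u=th_u^c+\frac{1-t}M\sum_ih_u^{\eta_i}.$$

The dilates $\eta^{-1}\Psi(\cdot/\eta,\cdot/\eta)$ have constant $L^2$ norm and tend weakly to zero as $\eta\to0$. As in the Banach-Saks theorem, we can choose $\eta_1\gg\dots\gg\eta_M$ so that their average has squared norm at most $2\|\Psi\|_2^2/M$. Thus
$$\sup_J\|h_u\|_2\le t\sup_J\|h_u^c\|_2+\sqrt{2/M}\,\|\Psi\|_2.$$

Choose $J$ with $\mathcal P(J)$ close to one, then $t$ small, and then $M$ large. By (13) and (15), $\lim\Delta_N$ is as small as we wish. This proves (iii).

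## VI. Conclusions

The confinement of qOE involves all the levels, yet for large matrices a BGS ensemble with smooth four-body interactions reproduces the probability of every event to within any chosen $\epsilon$. This includes the non-ergodic spread of spectral radii and the distribution function of the level spacing. The approximating ensemble depends on $\epsilon$ and has a hard wall, so the far tails of qOE are part of the error.

Within the smooth mean-field class, the number four cannot be lowered. Pair interactions allow only countably many semicircles to be in equilibrium. Three-body interactions allow a continuum of them, but cannot also match the fluctuations around them to arbitrary accuracy.

The lower bounds use the smoothness of the kernels. They do not cover interactions that are singular or that vary on scales shrinking with $N$. We have not determined the best constant $c(\mu)$.

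## Appendix: The quartic functional

Here we prove Lemma 6. Let $\beta\ge0$ be $C^\infty$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\beta(w-j)=1$. Let $0\le\chi\le1$ be an even $C^\infty$ cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$.

We measure $w$ in units of $\eta$. That is, we replace $m$ by $m/\eta$ and $X$ by $X(\eta\,\cdot)/\eta$, and multiply all functionals by $\eta^3$ at the end. Set
$$\rho_j(w)=\frac{\beta(w-j)}{2(\eta w)^3},\qquad\rho=\sum_j\rho_j,$$
where $j$ runs over the integers for which $\eta[j-1,j+1]$ meets $[u_0/2,A^2]$. Then $\rho_\eta=\rho(\cdot/\eta)$ has property 1.

On these cells $1/2(\eta w)^3$ is bounded above and below, and has bounded derivatives, uniformly in $\eta$. It suffices to prove properties 2–4 in the new units, with constants independent of $\eta$ and $m$. The functional will be
$$V=B+S+C+K'|G|^2.$$
We expand each term in powers of $X$ at fixed $m$, and write $\xi=X''$.

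**The terms $B$ and $S$.** Let $\Pi_j$ be the orthogonal projection onto affine functions in $L^2(\rho_j)$. Let $s_j=\int\beta(w-j-2)Y'\,dw$, an average slope on $[j+1,j+3]$. Both $\Pi_jY$ and $s_j$ are linear in $\theta$ with smooth kernels. Define
$$B=\sum_j\int(Y-\Pi_jY)^2\rho_j,\qquad S=\sum_j(1-s_j)^2\int(\Pi_jY)^2\rho_j.$$
By orthogonality, $B+S-\int Y^2\rho$ is a smooth quartic.

When $X=0$, we have $\Pi_jY=0$ if $m\ge j+1$, and $s_j=1$ otherwise. Thus $S\ge0$ has no constant or linear term.

The term $B$ is a nonnegative quadratic form in $\theta$. Its kernel $b(u,a)$ is symmetric and vanishes for $|u-a|\ge2$. Since $(w-a)_+=(w-a)+(a-w)_+$, it differs by a smooth function from $\int(w-u)_+(a-w)_+\rho\,dw$. For $\ell\ge2$ put
$$e(u,a)=\chi\Big(\frac{a-u}\ell\Big)\int(w-u)_+(a-w)_+\chi(w-u)\rho(w)\,dw.$$
Then $\tilde b=b-e$ is smooth and supported in $|a-u|\le2\ell$. Differentiating twice, and fixing $\ell$ large, we get
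$$\partial_a^2e=(a-u)_+\rho(a)\quad(a\le u+1),\qquad\partial_a^2e\ge-\frac K{\ell^2}(a-u)_+\ge-\epsilon'(a-u)_+.\tag{A1}$$

**The term $C$.** This term cancels the value of $B$ on the curve and the smooth part of its first variation. Let $\alpha(u)=b(u,u)$. For $k=3,4$, let $C_k$ be the form with kernel $\alpha(v_1)\prod_{i=2}^k\chi(v_i-v_1)$.

At $\delta_u$, the functional $2C_3-C_4$ has value $\alpha(u)$. Its first variation $g(u,a)$ equals $\alpha(u)+\alpha(a)$ near $a=u$. By the symmetry of $b$, this agrees with $2\tilde b$ to first order in $a-u$. Hence $f=(2\tilde b-g)/(a-u)^2$ is smooth.

Let $C'$ have the kernel (14) multiplied by $\chi(v_2-v_1)$, and put $C=C_4-2C_3-C'$. Then
$$B+C=2\int\partial_a^2e(m,w)X\,dw+\sum_j\int(X-\Pi_jX)^2\rho_j+C^{(2)}+C^{(3)}+C^{(4)},\tag{A2}$$
where $C^{(n)}$ is the part of $C$ of degree $n$ in $\xi$.

Translate so that $m=0$. Let $|\cdot|$ be the norm of $H^{-r}(\mathbb R)$, with $r$ large, and define the local seminorm
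$$[X]=\sup\Big\{\Big|\int\omega X\Big|:\ \operatorname{supp}\omega\subset[-8\ell,8\ell],\ \|\omega\|_{C^r}\le1\Big\}.$$
The kernels of $C$ have bounded derivatives and are supported within a bounded distance of the diagonal. In $C^{(2)}$ at least one argument is fixed at $0$. Using a partition of unity and $\sum_j|\beta(\cdot-j)\xi|^2\le K|\xi|^2$, we obtain
$$|C^{(2)}|\le K\min([X]^2,|\xi|^2),\qquad|C^{(3)}|+|C^{(4)}|\le K(|\xi|^3+|\xi|^4).\tag{A3}$$

**The penalty $G$.** Let $\kappa(v)=ve^{-v^2}$. Choose even $\omega_1,\omega_2\in C_c^\infty(-1,1)$ such that the two vectors $(\int_{w<0}\omega_i,\int_{w<0}w\omega_i)$ are independent. Let $k_i$ be even, with $k_i(0)=0$ and $k_i''=\omega_i$. The map $G(\theta)$ has the four components
$$|\theta|^2-|\delta_0|^2,\qquad\kappa(v-v')\,\theta\otimes\theta,\qquad\iint k_i(v-v')\,\theta(dv)\theta(dv')\quad(i=1,2).$$
The second takes values in $H^{-r}\otimes H^{-r}$.

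Thus $|G|^2$ is a translation-invariant quartic that vanishes at every $\delta_u$. Its kernels are as smooth as we like if $r$ is large. This establishes property 2.

We have $G=G_1+G_2$, where $G_1$ is linear in $X$ with components
$$2(\delta_0,\xi)_{H^{-r}},\qquad\kappa\xi\otimes\delta_0-\delta_0\otimes\kappa\xi,\qquad2\int\omega_iX,$$
and $|G_2|\le K|\xi|\,\|X\|_2$. We claim that, for every $\Lambda\ge8\ell$,
$$[X]\le K_\Lambda|G_1|+K\Lambda^{-1/2}\|X\mathbf 1_{w>1}\|_2.\tag{A4}$$

Take a test function $\omega$ from the definition of $[X]$. Subtract a bounded combination of $\omega_1$ and $\omega_2$ so that $\int_{w<0}\omega=\int_{w<0}w\omega=0$. This changes $\int\omega X$ by at most $K|G_1|$.

Now $\varphi(a)=\int(a-w)_+\omega\,dw$ vanishes for $a\le-8\ell$, has a double zero at $0$, and grows at most linearly. With $\varphi_\Lambda=\varphi\,\chi(\cdot/\Lambda)$, the difference $\int\omega X-\xi(\varphi_\Lambda)$ is at most $K\Lambda^{-1}\int_\Lambda^{2\Lambda}|X|$ in modulus. Finally, $\xi(\varphi_\Lambda)$ is the second component of $G_1$ tested against $(\varphi_\Lambda/\kappa)\otimes\chi$. This proves (A4).

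**Property 3.** Let $T=|C^{(2)}|+|C^{(3)}|+|C^{(4)}|$. In view of (6), (A1) and (A2), it suffices to show that
$$T\le\epsilon'\|X\|_2^2+K'|G|^2\tag{A5}$$
for large $K'$. We distinguish three ranges of $|\xi|$.

Suppose first that $|\xi|\le\delta_1$. From (A3), (A4) and $|\xi|\le\|X\|_2$, we get
$$T\le K_\Lambda|G|^2+\big(K_\Lambda\delta_1^2+K\Lambda^{-1}+K\delta_1\big)\|X\|_2^2.$$
Choosing $\Lambda$ large and then $\delta_1$ small gives (A5).

Suppose next that $|\xi|\ge R$, with $R$ large. The first component of $G$ then exceeds $|\xi|^2/2$, and (A3) gives $T\le K|G|^2$.

In the range $\delta_1\le|\xi|\le R$, the quantity $T$ is bounded. Inequality (A5) is then automatic unless $\|X\|_2$ is bounded too. It remains to check that $|G|$ is bounded away from zero on this set.

Otherwise there is a sequence $X_n$ in the set with $G\to0$, converging weakly in $L^2$ to some $X$. The second component of $G$ shows that $\theta=\delta_0+X''$ satisfies $(v\theta)\otimes\theta=\theta\otimes(v\theta)$. So $\theta$ is a multiple of a point mass. Then $X$ is continuous and piecewise linear with at most two corners, and $X\in L^2$ forces $X=0$.

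It follows that $(\delta_0,\xi_n)_{H^{-r}}\to0$. The first component of $G$ now gives $|\xi_n|\to0$, contradicting $|\xi_n|\ge\delta_1$.

**Property 4.** Let $X$ vanish beyond $1$. By (A1) and (A2), $V-I$ has no constant or linear term. Its quadratic term is
$$S^{(2)}-\sum_j\int(\Pi_jX)^2\rho_j+C^{(2)}+K'|G_1|^2,$$
where $S^{(2)}$ is the quadratic part of $S$.

A cell centered at or below $-3$ contributes exactly $\int(\Pi_jX)^2\rho_j$ to $S^{(2)}$, and so cancels. A cell centered at or above $2$ contributes to neither sum. The first three terms therefore have a kernel supported in a fixed square around the origin, with uniformly bounded derivatives.

Their sum is at most $K[X]^2$ in modulus, and $[X]\le K|G_1|$ by (A4). Increasing $K'$ makes the quadratic term nonnegative.

The kernel of $|G_1|^2$ is independent of $\eta$ and $m$, and decays exponentially. Hence the whole kernel has a majorant $\Psi\in L^2(\mathbb R^2)$ independent of $\eta$ and $m$. Restoring the original units gives the bound in property 4. ∎
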